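# Worst-Case Uniform Convergence Exponents of Kernel Estimators with Strongly Mixing, Parameter-Dependent Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the uniform error of kernel averages whose responses and $d$-dimensional random regressors both depend on a parameter. As in Kristensen (2008), the data may be heterogeneous and are strongly mixing only for one parameter value at a time. We assume $s>2$ moments, density bounds, a mixing exponent $\beta>\max\{(2s-2)/(s-2),(d-1)/2\}$, Hölder dependence on a parameter with polynomial covering numbers, and a Lipschitz kernel with sufficient decay. The bound is the independent-data rate plus an explicit term, and triangular arrays attain that term up to a factor $n^\varepsilon$. For compact parameter cubes and polynomial bandwidths, this determines when the independent-data rate is guaranteed, apart from boundary cases. A single regressor turns out to require stronger conditions than several. We apply the results to index models and simulated densities.

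**Keywords:** Kernel estimation; uniform convergence; strong mixing; generated regressors; lower bounds.

**JEL-Classification:** C14, C32.

## 1 Motivation and Main Results

In semiparametric and simulation-based estimation, a kernel average must be controlled simultaneously over evaluation points and parameter values. Kristensen (2008, Theorem 1), building on Liebscher (1996) and Hansen (2008), states conditions under which such an average converges at the rate $\sqrt{\log n/(nh^d)}$ known from independent data (Einmahl and Mason, 2005). His proof pays a mixing error at every point of a fine grid, so the required mixing exponent grows with the sum of the dimensions of regressor and parameter. Here we find the worst-case exponent of convergence under assumptions (A.1)–(A.4) below. When many moments exist, much slower mixing suffices. When few exist, a bandwidth restriction that is missing from his theorem is necessary.

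Related work treats other settings. Andrews (1995) obtains slower rates under near-epoch dependence. Escanciano (2020) allows infinite-dimensional parameters, but the data are functions of one stationary, absolutely regular process. Dedecker et al. (2026) study empirical processes of one stationary, geometrically strongly mixing process. Matsuoka and Torrent (2026) assume mixing for each parameter value and give sufficient conditions for a fixed design. In our setting the design is random and moves with the parameter. Observations can then be carried into a kernel window, and the main task is to find the cost of this movement. We know of no earlier matching lower bounds for this problem.

The rest of this section states the results. Section 2 gives two applications and Section 3 the proofs.

Let $(Y_i(\gamma),X_i(\gamma))\in\mathbb R\times\mathbb R^d$, $i=1,\dots,n$, be a triangular array, where $\gamma$ ranges over a metric space $(\Gamma_n,D)$. The row index $n$ is suppressed. Define
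$$
\hat\Psi(x;\gamma)=\frac1{nh^d}\sum_{i=1}^nY_i(\gamma)K\Big(\frac{X_i(\gamma)-x}{h}\Big),\qquad 
\mathcal E_n=\sup_{\gamma\in\Gamma_n}\sup_{x\in\mathbb R^d}\big|\hat\Psi(x;\gamma)-E\hat\Psi(x;\gamma)\big|.
$$
The numbers $s>2$, $\beta$, $v>0$ and $C_0\ge1$ are fixed. The numbers $h,B,V$ may depend on $n$, subject to
$$0<h\le1,\qquad nh^d\ge1,\qquad B\ge1,\qquad 1\le V\le n^\beta .$$
Write $\alpha(\mathcal G,\mathcal H)=\sup_{G\in\mathcal G,H\in\mathcal H}|P(G\cap H)-P(G)P(H)|$. The following conditions are to hold for all $n$, $i$ and $\gamma$.

**A.1** For $j\ge1$, the coefficient $\alpha$ between $\{(Y_t(\gamma),X_t(\gamma)):t\le i\}$ and $\{(Y_t(\gamma),X_t(\gamma)):t\ge i+j\}$ is at most $C_0j^{-\beta}$, where
$$\beta>\max\Big\{\frac{2s-2}{s-2},\ \frac{d-1}2\Big\}.$$

**A.2** $E|Y_i(\gamma)|^s\le C_0$. For Borel sets $F,F'$ with Lebesgue measures $|F|,|F'|$, and for $|i-j|\ge C_0$,
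$$E\big[(1+|Y_i(\gamma)|^s)\mathbb I\{X_i(\gamma)\in F\}\big]\le C_0B|F|,$$
$$E\big[|Y_i(\gamma)Y_j(\gamma)|\,\mathbb I\{X_i(\gamma)\in F,X_j(\gamma)\in F'\}\big]\le C_0B^2|F||F'|.$$

**A.3** For $0<\delta\le1$, the space $\Gamma_n$ is covered by at most $C_0V\delta^{-v}$ balls of radius $\delta$. There are random variables $\Lambda_i\ge0$ with $E\Lambda_i^s\le C_0V$ such that, whenever $D(\gamma,\gamma')\le1$,
$$|Y_i(\gamma)-Y_i(\gamma')|+|Y_i(\gamma')|\min\{1,\|X_i(\gamma)-X_i(\gamma')\|\}\le\Lambda_iD(\gamma,\gamma').$$

Assumption (A.1) is Kristensen's mixing condition with a weaker restriction on $\beta$. Assumption (A.2) contains his moment and density bounds for $Y$. We read his moment bound as uniform in $\gamma$, and we use the conditional $s$-th moment, as his proof does. We need neither his tail condition (A.5) nor his density bounds for derivatives.

In (A.3), $V$ is a volume and $v$ a dimension. Suppose that $\Gamma_n\subset\mathbb R^k$ is a cube of volume $V$ and that the data are continuously differentiable in $\gamma$. Put $G_i=\|\dot Y_i\|+\|Y_i\dot X_i\|$. Section 3 shows that (A.3) holds with
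$$
v=k\ \text{ if } E\sup_\gamma G_i(\gamma)^s\le CV,\qquad v=\frac{ks}{s-k}\ \text{ if } s>k\text{ and }\sup_\gamma EG_i(\gamma)^s\le C.\tag{1}
$$
The second case uses only the pointwise moments that Kristensen assumes.

The kernel must satisfy:

**A.4** For some $\nu>d$, $|K(u)|\le C_0(1+\|u\|)^{-\nu}$, and $|K(u)-K(u')|\le C_0\|u-u'\|(1+\|u\|)^{-\nu}$ when $\|u-u'\|\le1$.

This covers the Gaussian kernel and all compactly supported Lipschitz kernels. For kernels with unbounded support, Kristensen asks only for $\nu>1$.

To state the rate, put $N=nV$, $\underline m=N^{1/(\beta+1)}\le n$ and $\kappa=s(\beta+1)/(s+\beta)$. For real $m\ge\underline m$ let
$$\delta(m)=(N/m^{\beta+1})^{1/v},\qquad \Delta(m)=\delta(m)(N/m)^{1/s}.$$
For $\Delta>0$ let
$$\rho(\Delta)=\begin{cases}\max\{h,\min(1,\Delta^{s/(s+1)})\},&d=1,\\ 1,&d\ge2,\end{cases}\qquad \Omega(\Delta)=\Delta\,\rho(\Delta)^{-1/s},$$
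and define
$$R_n=\max_{\underline m\le m\le n}m\,\Omega(\Delta(m)).$$
Explicitly,
$$
R_n=\begin{cases}\max\{N^{1/\kappa},\ n^{1-\beta/v}V^{1/s+1/v}\},&d\ge2,\\[2pt] \max\{N^{1/\kappa},\ n\Omega(\Delta(n)),\ m_*h\},&d=1,\end{cases}\tag{2}
$$
where $m_*$ solves $\Delta(m_*)=h^{1+1/s}$, and the last entry is omitted if $m_*>n$.

**Theorem 1** *Assume (A.1)–(A.4). For every $\varepsilon>0$ there are $C,\eta>0$, depending only on $\varepsilon,d,s,\beta,v,\nu,C_0$, such that with probability at least $1-Cn^{-\eta}$,*
$$\mathcal E_n\le C\sqrt{\frac{B\log n}{nh^d}}+Cn^\varepsilon\frac{BR_n}{nh^d}.$$

For $B=1$ the exponent in the second term cannot be lowered, whichever kernel is used.

**Theorem 2** *Let $K\not\equiv0$ satisfy (A.4), let $\beta$ be as in (A.1), and let $h\to0$ and $B=1$. Take $k\ge1$, $0<a\le1$, $v=k/a$, $\Gamma_n=[0,V^{1/k}]^k$ and $D(\gamma,\gamma')=\|\gamma-\gamma'\|_\infty^a$. For suitable constants $C_0,c>0$ and all large $n$:*

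*(i) Some array satisfying (A.1)–(A.3) has $P\big(\mathcal E_n\ge cR_n/(nh^d)\big)\ge1/3$.*

*(ii) Some array satisfying (A.1)–(A.3), with regressors in a fixed bounded set, has*
$$P\Big(\mathcal E_n\ge c\min\Big\{\frac{R_n}{nh^d},\frac{n^{1/(2\beta+2)}}{\sqrt{nh^d}}\Big\}\Big)\ge\frac13,$$
*even if $x$ is restricted to a fixed bounded set. This array is smooth in $\gamma$. If $a\ge1-k/s$, then (A.2) also holds with $\|\dot Y_i\|$ or $\|Y_i\dot X_i\|$ in place of $Y_i$.*

**Corollary 3** *Assume (A.1)–(A.4) with $B=V=1$, and let $h^d\asymp n^{-\vartheta}$, $0<\vartheta<1$. Then $\mathcal E_n=O_P(\sqrt{\log n/(nh^d)})$ provided that*
$$\vartheta<1-2/\kappa\tag{3}$$
*and*
$$
\begin{cases}1+\vartheta<2\beta/v,&d\ge2,\\[2pt]
1+\vartheta+\dfrac{2\vartheta}s<\dfrac{2\beta}v\ \text{ and }\ (1+\vartheta)\Big(2+\dfrac1s-\dfrac{\beta+1}v\Big)<2-\dfrac2v,&d=1.\end{cases}\tag{4}
$$
*If one of these inequalities is strictly reversed, then in the setting of Theorem 2 the array in part (ii) misses this rate by a power of $n$.*

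**Remark 4**

1. If $v\le\beta+1$, then $R_n=N^{1/\kappa}$. A compact parameter set then costs nothing in the bound. For $\|\gamma\|\le d_n$ and density bounds of order $1+\|\gamma\|^\lambda$, we have $V\asymp d_n^k$ and $B\asymp d_n^\lambda$. The first term in Theorem 1 then carries the factor $d_n^{\lambda/2}$, where Kristensen's rate has $d_n^\lambda$.

2. As $\beta\to\infty$, Kristensen's bandwidth condition admits every $\vartheta<1$. Condition (3) forces $\vartheta<1-2/s$, a restriction familiar from independent data. Theorem 2(ii) therefore contradicts his Theorem 1 in part of its stated range. The gap is in the truncation step, where a bound obtained at fixed $(x,\gamma)$ is used uniformly. All our comparisons refer to the 2008 working paper.

3. We do not remove the factor $n^\varepsilon$, decide the cases of equality in (3)–(4), or claim optimal dependence on $B$. The lower bounds concern triangular arrays that mix for each $\gamma$ separately. Joint mixing in $\gamma$ may allow weaker conditions.

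## 2 Two Examples

Throughout this section $K$ satisfies (A.4), and $\Gamma\subset\mathbb R^k$ is fixed and bounded. To keep the formulas short we assume moments of all orders.

The first example is the index $X_i(\gamma)=W_{0,i}+\gamma'W_i$. Here $\hat\Psi$ is the numerator of the Nadaraya–Watson estimator, or its denominator when $Y_i=1$.

**Theorem 5** *Let the array $(Y_i,W_{0,i},W_i)$ have mixing coefficients at most $C_0j^{-\beta}$, with $\beta>\max\{2,3k/5\}$. Suppose that for every $s$, with constants depending on $s$, (A.2) holds with $B=1$ and $E\|Y_iW_i\|^s$ is bounded. If $h\asymp n^{-1/5}$, then $\mathcal E_n=O_P(n^{-2/5}\sqrt{\log n})$.*

At this bandwidth, Kristensen's condition requires $\beta>k+3$.

The second example is a time series $X_i(\gamma)\in\mathbb R^d$ simulated from the same shocks for every $\gamma$. Mixing for each $\gamma$ separately is the natural assumption here. For instance, with independent standard normal shocks, $X_i(\gamma)=\sum_{j\ge0}\gamma^j\epsilon_{i-j}$ is mixing for each $|\gamma|\le1/2$. But the function $\gamma\mapsto X_i(\gamma)$ reveals every past shock, so the sequence of functions is not mixing. Let $\hat f$ denote $\hat\Psi$ with $Y_i=1$.

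**Theorem 6** *For each $\gamma$, let $X_i(\gamma)$ be stationary with density $f(x;\gamma)$ and mixing coefficients at most $C_0j^{-\beta}$, where*
$$\beta>\max\Big\{2,\ \frac{d+2}2,\ \frac{k(d+2)}{d+4}\Big\}.$$
*Assume (A.2) with $Y_i=B=1$. Suppose that the second $x$-derivatives of $f$ are uniformly bounded, and that the Lipschitz constants of $\gamma\mapsto X_i(\gamma)$ have bounded moments of each order. Let $\int K=1$, $\int uK(u)du=0$ and $\int\|u\|^2|K(u)|du<\infty$. If $h\asymp n^{-1/(d+4)}$, then*
$$\sup_{\gamma\in\Gamma}\sup_{x\in\mathbb R^d}|\hat f(x;\gamma)-f(x;\gamma)|=O_P\big(n^{-2/(d+4)}\sqrt{\log n}\big).$$

Kristensen's condition here requires $\beta>2d+k+1$. For $d=2$ and $k=6$, the threshold falls from 11 to 4.

## 3 Proofs and Lemmas

An interval is a set of consecutive integers in $\{1,\dots,n\}$. Put
$$Z_i(x;\gamma)=Y_i(\gamma)K\Big(\frac{X_i(\gamma)-x}h\Big),\qquad S_I=\sum_{i\in I}(Z_i-EZ_i),\qquad p=\min(1,Bh^d).$$
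The lemmas assume (A.1)–(A.4). We omit $\gamma$ when it is fixed, and constants never depend on it. We may take $\varepsilon<1$ and $n$ large, since the probability bounds are trivial for bounded $n$.

Several ingredients are borrowed. The variance calculation is Hansen's (2008). The exponent $\kappa$ is that of Rio's Fuk–Nagaev inequality (Rio, 2017, Chapter 6), and rare long runs are the usual way to show that such inequalities are sharp. Lemma 9 uses Hoffmann-Jørgensen's (1974) idea that a large sum needs either one very large piece or several large ones; see Bücher (2015) for a related Ottaviani inequality under strong mixing. Lemma 12 uses an exponential-weights potential (Cesa-Bianchi and Lugosi, 2006).

**Lemma 7** *Let $T$ be countable, and let $\xi$ be a random element of $\ell^2(T)$ with $\|\xi\|\le\bar\xi$. For any $\sigma$-field $\mathcal G$,*
$$E\big\|E[\xi|\mathcal G]-E\xi\big\|\le C\bar\xi\,\alpha(\mathcal G,\sigma(\xi)).$$

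**Proof.** The Hilbert-space covariance inequality of Dehling and Philipp (1982) states that
$$|E\langle\xi',\xi\rangle-\langle E\xi',E\xi\rangle|\le C\bar\xi\,\alpha(\mathcal G,\sigma(\xi))$$
for $\mathcal G$-measurable $\xi'$ with $\|\xi'\|\le1$, where $C$ is absolute. (For simple variables this is Grothendieck's inequality applied to the matrix $P(G_i\cap H_j)-P(G_i)P(H_j)$.) Take $\xi'$ to be the direction of $E[\xi|\mathcal G]-E\xi$. ■

**Lemma 8** *For every $\varepsilon>0$ there are $C,\eta>0$ such that, for all $x$ and all intervals $J$,*
$$P\Big(|S_J(x)|>C\big(\sqrt{|J|p\log n}+n^{1/\kappa+\varepsilon}\big)\Big)\le Cn^{-\eta}.$$

**Proof.** By (A.2), $E|Z_i|^q\le Cp$ for $q=1,2,s$. Hence $|\mathrm{Cov}(Z_i,Z_j)|$ is always at most $Cp$, and it is at most $Cp^2$ when $|i-j|\ge C_0$. By Davydov's inequality it is also at most $Cp^{2/s}|i-j|^{-\beta(1-2/s)}$. We use the last bound for lags above $1/p$. Since $\beta(1-2/s)>2-2/s$, this gives $\mathrm{Var}\,S_I(x)\le C|I|p$ for every interval $I$.

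Let $b=\lceil n^{1/(\beta+1)+\varepsilon/3}\rceil$ and $u=b^{1-1/s}n^{1/s+\varepsilon/3}$. Since $1/\kappa=1/s+(1-1/s)/(\beta+1)$, we have $u\le2n^{1/\kappa+2\varepsilon/3}$. Cut $J$ into blocks of length $b$, the last possibly shorter. Let $U_j$ be the centered block sums and $\tilde U_j=U_j\mathbb I\{|U_j|\le u\}$. From $\sum_jE|U_j|^s\le Cnb^{s-1}$ we get
$$P(\text{some }U_j\ne\tilde U_j)\le Cn^{-s\varepsilon/3},\qquad \sum_j|E\tilde U_j|\le Cu.$$

Treat even and odd $j$ separately. Let $\mathcal G_j$ be generated by the observations up to the end of block $j$. By Lemma 7 and Markov's inequality, outside an event of probability $Cnb^{-\beta-1}\le Cn^{-\varepsilon}$,
$$\sum_j\big|E[\tilde U_j^q|\mathcal G_{j-2}]-E\tilde U_j^q\big|\le u^q,\qquad q=1,2.$$
The martingale differences $\tilde U_j-E[\tilde U_j|\mathcal G_{j-2}]$ are bounded by $2u$. Outside the same event, their conditional variances sum to at most $\sigma^2=C|J|p+u^2$. By Freedman's (1975) inequality, the probability that this variance bound holds and their sum exceeds $y$ in absolute value is at most $2\exp\{-y^2/(2\sigma^2+4uy)\}$. Take $y=C(\sqrt{|J|p\log n}+u\log n)$. ■

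**Lemma 9** *Let $J_1,J_2,\dots$ be at most $Q$ consecutive intervals, all but the last of length $b$. Let $\mathcal L_j$ be a random subset of a countable set $T$, determined by the observations in $J_j$ at a fixed $\gamma$. Suppose that $|\mathcal L_j|\le\ell$ and $P(\tau\in\mathcal L_j)\le\pi$ for all $j$ and $\tau$. Then, for integers $r\ge2$,*
$$P(\text{some }\tau\text{ lies in at least }2r\text{ of the sets})\le C_{Q,r}\big(\ell\pi^{r-1}+\sqrt\ell\,\pi^{-1}b^{-\beta}\big).$$

**Proof.** Such a $\tau$ lies in $r$ sets whose indices $j_1<\dots<j_r$ have equal parity. There are at most $2^Q$ choices of indices, so fix one. Let $\mathcal G_q$ be generated by the observations up to the end of $J_{j_q}$, and for $q\ge2$ put
$$H_q=\Big\{\sup_\tau P(\tau\in\mathcal L_{j_q}|\mathcal G_{q-1})\le2\pi\Big\}\in\mathcal G_{q-1}.$$
Lemma 7, applied to the indicator vector of $\mathcal L_{j_q}$, gives $P(H_q^c)\le C\sqrt\ell\,b^{-\beta}/\pi$. Successive conditioning gives
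$$E\big[|\mathcal L_{j_1}\cap\dots\cap\mathcal L_{j_r}|\,\mathbb I\{H_2\cap\dots\cap H_r\}\big]\le\ell(2\pi)^{r-1}.$$
Markov's inequality completes the proof. ■

We use the following **tree of blocks** twice. Its inputs are an interval $I^*$, integers $b\ge1$ and $r\ge2$, and numbers $A\ge1$ and $t>0$, where $A$ and $r$ do not depend on $n$. Set
$$Q=\lceil(4Ar)^{3/\varepsilon}\rceil,\qquad b_l=bQ^l,\qquad L=\min\{l\ge0:b_l\ge|I^*|\},\qquad t_l=t(4Ar)^{l-L}.$$
The blocks of level $l$ are obtained by cutting $I^*$ from the left into intervals of length $b_l$, the last possibly shorter. A block of level $l\ge1$ is the union of at most $Q$ blocks of level $l-1$, its children.

For $1\le l\le L$ we have $b_l\le Qn$. Thus $L\le C\log n$, and level $l$ has at most $Cn/b_l$ blocks. For large $n$, the choice of $Q$ gives
$$t_l\ge n^{-\varepsilon/2}t,\qquad t_l\ge t\sqrt{|J|/|I^*|}\quad\text{for each child }J\text{ of a level-}l\text{ block}.\tag{5}$$
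Summing a geometric series shows that
$$F_0\le Ct_0\ \text{ and }\ F_l\le2ArF_{l-1}+Ct_l\ (1\le l\le L)\quad\text{imply}\quad F_L\le2Ct.\tag{6}$$

**Lemma 10** *For fixed $\gamma$, Lemma 8 holds with $\sup_{x\in\mathbb R^d}|S_J(x)|$ in place of $|S_J(x)|$.*

**Proof.** Call the interval $I^*$. Use the tree with
$$A=1,\qquad b=\lceil n^{1/(\beta+1)+\varepsilon/4}\rceil,\qquad t=\sqrt{|I^*|p\log n}+n^{1/\kappa+\varepsilon}.$$
By (5), $t_l\ge u:=n^{1/\kappa+\varepsilon/2}$. By (5) and Lemma 8, every child $J$ of a level-$l$ block satisfies
$$P(|S_J(x)|>C_1t_l)\le\pi:=n^{-\eta_1}.$$
Here $C_1$ and $\eta_1\in(0,\varepsilon/4]$ do not depend on $r$. Choose $r$ with $\eta_1(r-1)\ge d+3$.

Call an interval $J$ regular if $\sum_{i\in J}|Y_i|^s\le n^{1+s\varepsilon/4}$. With probability at least $1-Cn^{-s\varepsilon/4}$, all intervals are regular. If $J$ is regular and $|J|\le b_l$, Hölder's inequality gives
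$$\sum_{i\in J}(|Y_i|+E|Y_i|)\le CQ^lu.\tag{7}$$

Let $T_l=hQ^{-l}\mathbb Z^d$. For a child $J$ of a level-$l$ block, let $\mathcal L_J=\{x\in T_l:|S_J(x)|>C_1t_l\}$ if $J$ is regular, and $\mathcal L_J=\emptyset$ otherwise. By (A.4), $\sum_{x\in T_l}|K((z-x)/h)|\le CQ^{ld}$ for every $z$. Together with (7), this gives $|\mathcal L_J|\le CQ^{l(d+1)}$.

Apply Lemma 9 to the children of every block of level $l\ge1$. Since $\beta+1\ge(d+1)/2$, the exceptional probabilities sum to at most
$$C\sum_{l=1}^L\frac n{b_l}\Big(Q^{l(d+1)}\pi^{r-1}+\frac{Q^{l(d+1)/2}}{\pi b_l^{\beta}}\Big)\le C\log n\,\big(n^{-1}+\pi^{-1}nb^{-\beta-1}\big)\le Cn^{-\varepsilon/4}.$$

Work outside all these exceptional events. Let $F_l$ be the maximum of $\sup_x|S_I(x)|$ over blocks $I$ of level $l$. At each $x\in T_l$, fewer than $2r$ children of $I$ exceed $C_1t_l$. Hence $|S_I(x)|\le2rF_{l-1}+QC_1t_l$. Since $K$ is Lipschitz, (7) shows that moving any $x$ to the nearest point of $T_l$ changes $S_I(x)$ by at most $Cu$. Also $F_0\le Cu$ by (7). Now (6) gives $F_L\le Ct$. ■

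The next lemma controls moving regressors. Let $s'=s/(s-1)\in(1,2)$ and
$$c_\Delta=\Delta\,\rho(\Delta)^{1/(s(s-1))},\qquad w_\Delta(y,z)=\min\big\{|y|,\ c_\Delta(h+\|z\|)^{-s'}\big\}.$$
Then $w_\Delta$ is nondecreasing in $\Delta$, and
$$c_\Delta\le\Delta\le\Omega(\Delta)=c_\Delta^{1-s}\Delta^s=c_\Delta\,\rho(\Delta)^{1-s'}.\tag{8}$$
The function $w_\Delta$ bounds the change in a kernel term and is itself stable under the same perturbation. This allows the bound to be iterated along the tree.

**Lemma 11** *If $|y-y'|+|y'|\min(1,\|z-z'\|)\le\lambda$, then for every $\Delta>0$,*
$$|yK(z/h)-y'K(z'/h)|+w_\Delta(y,z)\le C\big(w_\Delta(y',z')+\lambda+c_\Delta^{1-s}\lambda^s\big).$$

**Proof.** Put $R=h+\|z'\|$. Young's inequality gives $\lambda/R\le c_\Delta R^{-s'}+c_\Delta^{1-s}\lambda^s$, so
$$\min(|y'|,\lambda/R)\le w_\Delta(y',z')+c_\Delta^{1-s}\lambda^s.\tag{9}$$
Replacing $y$ by $y'$ changes the left side of the claim by at most $C\lambda$, so assume $y=y'$. The left side is then at most $C|y'|$. If $\|z-z'\|\ge1$, then $|y'|\le\lambda$ and we are done. Otherwise $|y'|\|z-z'\|\le\lambda$, and there are two cases.

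If $\|z-z'\|>R/2$, then $|y'|\le2\min(|y'|,\lambda/R)$, and (9) applies.

If $\|z-z'\|\le R/2$, then $h+\|z''\|\ge R/2$ for all $z''$ between $z$ and $z'$. Hence $w_\Delta(y',z)\le4w_\Delta(y',z')$. As $\nu>1$, (A.4) also gives $|K(z/h)-K(z'/h)|\le C\|z-z'\|/R$. The kernel term is therefore at most $C\min(|y'|,\lambda/R)$, and (9) applies again. ■

**Lemma 12** *Let $\mathcal P$ be a countable Borel partition of $\mathbb R^d$. Let $g$ be measurable with $0\le g(y)\le|y|$, and suppose that $E[g(Y_i)\mathbb I\{X_i\in F\}]\le\mu$ for all $i$ and $F\in\mathcal P$. For every interval $J$,*
$$E\max_{F\in\mathcal P}\sum_{i\in J}g(Y_i)\mathbb I\{X_i\in F\}\le C\big(|J|\mu+n^{1/\kappa}\log n\big).$$

**Proof.** Cut $J$ into blocks $J_j$ of length $b=\lceil n^{1/(\beta+1)}\rceil$, the last possibly shorter. Put $u=b^{1-1/s}n^{1/s}\le2n^{1/\kappa}$ and $H_j=\sum_{i\in J_j}|Y_i|$. Blocks with $H_j>u$ contribute at most $\sum_jEH_j^s/u^{s-1}\le Cu$ in expectation.

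Take the blocks of one parity and renumber them. Define
$$U_j(F)=\frac{\mathbb I\{H_j\le u\}}u\sum_{i\in J_j}g(Y_i)\mathbb I\{X_i\in F\},\qquad A_j=\sum_{q\le j}U_q,\qquad \Phi_j=n+\sum_F(e^{A_j(F)}-1).$$
The vectors $U_j$ and $\omega_j=(e^{A_j}-1)/\Phi_j$ are nonnegative and have $\ell^1$-norm at most one. Since $e^x-1\le2x$ on $[0,1]$,
$$\log\Phi_j-\log\Phi_{j-1}\le\frac2{\Phi_{j-1}}\sum_Fe^{A_{j-1}(F)}U_j(F)\le\frac2n+2\langle\omega_{j-1},U_j\rangle.$$
Here $\omega_0=0$, and Lemma 7 gives $E\langle\omega_{j-1},U_j\rangle\le|J_j|\mu/u+Cb^{-\beta}$. Sum over $j$ and use $nb^{-\beta-1}\le1$. At the last index,
$$E\max_FA_j(F)\le E\log\Phi_j\le\log n+C+2|J|\mu/u.$$
Multiply by $u$ and add the two parities. ■

**Lemma 13** *For every interval $J$ and every $\Delta>0$,*
$$E\sup_x\sum_{i\in J}w_\Delta(Y_i,X_i-x)\le C\big(B|J|\,\Omega(\Delta)+n^{1/\kappa}\log^2n\big).$$

**Proof.** Let $r_j=2^jh$ for $j=0,1,\dots$, stopping at the first $r_j\ge1$. There are $O(\log n)$ radii. With $g_j(y)=\min(|y|,c_\Delta r_j^{-s'})$,
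$$w_\Delta(y,z)\le c_\Delta+4\sum_jg_j(y)\mathbb I\{\|z\|\le r_j\}.$$
A ball of radius $r_j$ meets a bounded number of lattice cubes of side $r_j$. By (A.2), Lemma 12 applies to these cubes and $g_j$, with $\mu=C_0Br_j^d\min(1,c_\Delta r_j^{-s'})$. In view of (8), it remains to show that
$$\sum_jr_j^d\min(1,c_\Delta r_j^{-s'})\le C\Omega(\Delta).$$
For $d\ge2$ this holds because $d>s'$. For $d=1$, write $\rho=\rho(\Delta)$. Radii $r_j\ge\rho$ contribute at most $Cc_\Delta\rho^{1-s'}=C\Omega(\Delta)$. Smaller radii contribute at most $2\rho$, and occur only if $\rho>h$. In that case $\rho^{1+1/s}\le\Delta$, so $\rho\le\Omega(\Delta)$. ■

**Proof of Theorem 1.** Put $\varepsilon_1=\varepsilon/(2s)$ and $u=Bn^{\varepsilon/2}R_n$. Note that $R_n\ge\underline m^{1-1/s}N^{1/s}=N^{1/\kappa}$. Use the tree with
$$I^*=\{1,\dots,n\},\qquad b=\lceil n^{\varepsilon_1}\underline m\rceil,\qquad t=\sqrt{np\log n}+Bn^\varepsilon R_n,$$
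where $A$ and $r$ are chosen below. By (5), $t_l\ge u$.

Let $m_l=\underline mQ^l$, $\delta_l=\delta(m_l)$ and $\Delta_l=\Delta(m_l)$. For large $n$ we have $m_l\le n$ for all $l\le L$. Therefore
$$m_l\Omega(\Delta_l)\le R_n,\qquad b_l\le2n^{\varepsilon_1}m_l.$$
Define
$$W_I^l(\gamma)=\sup_x\sum_{i\in I}w_{\Delta_l}(Y_i(\gamma),X_i(\gamma)-x),\qquad M_I^l(\gamma)=\sup_x|S_I(x;\gamma)|+W_I^l(\gamma).$$
The quantity $M_I^l$ is subadditive in $I$ and nonincreasing in $l$. By Lemma 13,
$$EW_I^l(\gamma)\le CBn^{\varepsilon_1}R_n\qquad\text{if }|I|\le b_l.\tag{10}$$
Let $F_l$ be the maximum of $\sup_\gamma M_I^l(\gamma)$ over blocks of level $l$. Since $nh^d\mathcal E_n\le F_L$, it suffices to verify the hypotheses of (6).

*Step 1: the lowest level.* Let $\bar Y_i=\sup_\gamma|Y_i(\gamma)|$. Covering $\Gamma_n$ by unit balls shows that $E\bar Y_i^s\le CV$. So, with probability at least $1-Cn^{-\varepsilon/2}$,
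$$\sum_{i=1}^n(\bar Y_i^s+\Lambda_i^s)\le Nn^{s\varepsilon_1}.\tag{11}$$
On this event, Hölder's inequality gives $F_0\le Cb^{1-1/s}N^{1/s}n^{\varepsilon_1}\le Cu$.

*Step 2: changing the parameter.* Let $I$ have level $l$, let $D(\gamma,\gamma')\le\delta_l$, and put $\lambda_i=\Lambda_i\delta_l$. On the event (11), $\sum_{i\in I}\lambda_i^s\le n^{s\varepsilon_1}m_l\Delta_l^s$. By Hölder's inequality and (8),
$$\sum_{i\in I}\big(\lambda_i+c_{\Delta_l}^{1-s}\lambda_i^s\big)\le2n^{2\varepsilon_1}m_l\Delta_l+n^{s\varepsilon_1}m_l\Omega(\Delta_l)\le3u.$$
Since $\sum_iE\Lambda_i^s\le C_0N$, the unconditional expectation of this sum is at most $Cu$.

Apply Lemma 11 to each observation, with $z=X_i(\gamma)-x$ and $z'=X_i(\gamma')-x$. For the centering terms, take expectations in that lemma and use (10). On the event (11) we obtain
$$M_I^l(\gamma)\le AM_I^l(\gamma')+Au.\tag{12}$$
The constant $A\ge1$ does not depend on $r$ or $Q$. It is the $A$ used in the tree.

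*Step 3: the nets.* Fix $\gamma'$ and a child $J$ of a level-$l$ block. Apply Lemma 10 with $\varepsilon/2$, use (5), and apply Markov's inequality to (10). This gives
$$P\big(M_J^l(\gamma')>C_1t_l\big)\le\pi:=n^{-\eta_2},$$
where $C_1$ and $\eta_2\in(0,\varepsilon_1]$ do not depend on $r$. Choose $r$ with $\eta_2(r-1)\ge2\beta+2$.

At level $l$ take a $\delta_l$-net of $\Gamma_n$ with at most $C_0VQ^{l(\beta+1)}$ points. For each block and each net point $\gamma'$, apply Lemma 9 with $T$ a singleton to the events $\{M_J^l(\gamma')>C_1t_l\}$. This uses mixing only at $\gamma'$. The probability that at least $2r$ of these events occur, for some level, block and net point, is at most
$$C\sum_{l=1}^L\frac n{b_l}VQ^{l(\beta+1)}\big(\pi^{r-1}+\pi^{-1}b_l^{-\beta}\big)\le C\log n\,\big(n^{2\beta+1}\pi^{r-1}+\pi^{-1}Nb^{-\beta-1}\big)\le Cn^{-\varepsilon_1}.$$
Otherwise, subadditivity and $M_J^l\le M_J^{l-1}$ give $M_I^l(\gamma')\le2rF_{l-1}+QC_1t_l$ at every net point. With (12), this yields $F_l\le2ArF_{l-1}+Ct_l$. Hence $F_L\le Ct$ by (6). ■

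**Proof of Theorem 2.** We first verify (2). Put $\varsigma=(\beta+1)/v+1/s$. As a function of $\log m$, the quantity $\log(m\Omega(\Delta(m)))$ is linear with slope $1-\varsigma$ if $d\ge2$. If $d=1$, its successive slopes are $1-\varsigma$, $1-\varsigma s/(s+1)$ and $1-\varsigma$, and the only downward change of slope is at $m_*$. This proves (2) and the first claim of Remark 4.

Fix a maximizer $m$ among $\underline m$, $n$ and, if $d=1$, $m_*$. Write $\delta=\delta(m)$, $\Delta=\Delta(m)$ and $\tau=\delta^{1/a}$.

*Common construction.* Take $n_1=\lfloor n/\lceil m\rceil\rfloor$ disjoint time blocks of length $\lceil m\rceil$. In $\Gamma_n$ take $n_2=\lfloor V^{1/k}/\tau\rfloor^k$ cubes of side $\tau$ with disjoint interiors. Each block is *active* with probability $1/n_1$, selects one cube uniformly, and draws a location $\zeta$. Each index $i$ has a variable $U_i$. All these choices are independent. With probability at least $1/e$, exactly one block is active.

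Put $\pi=1/(n_1n_2)$. Then
$$\pi\asymp m^{-\beta},\qquad n\pi\le Cm,\qquad \pi\Delta^s\le C\tau^{as+k},\qquad n_1^{-1}(\Delta/\delta)^s\le CV.\tag{13}$$
Since $\beta(1-2/s)>1$, we also have
$$\pi^{1-2/s}\le C/n\le Ch^d\qquad\text{if }m=n.\tag{14}$$

Fix smooth functions $\phi,\chi$ with values in $[0,1]$ and support inside the open unit cube. Let $\phi=1$ at the center and $\chi=1$ on the support of $\phi$. In an active block, rescale them to the selected cube. For all other indices set $\phi=\chi=0$. The rescaled functions have gradients $O(1/\tau)$ and $D$-Lipschitz constants $O(1/\delta)$. Finally, choose $u_0$ and $\sigma\in(0,1)$ such that $K$ has no zero on $u_0+[-\sigma,\sigma]^d$.

In both cases below, at a fixed $\gamma$, each block coincides with an i.i.d. block except with probability at most $\pi$. Blocks are independent, and at most one of them meets both the past and the future. So the mixing coefficient is at most $3\pi$ at lags below $\lceil m\rceil$, and zero at other lags. This gives (A.1). The second bound of (A.2) needs checking only within a block.

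*Case 1: $d\ge2$ or $\Delta\ge1$.* Here $m\in\{\underline m,n\}$ and $R_n=m\Delta$. Let $U_i$ be uniform on $[0,1]^d$, and let $\zeta$ be uniform on $[0,H]^d$ with $H\ge1$. For $0<y\le\Delta$ put
$$Y_i(\gamma)=y\phi(\gamma),\qquad X_i(\gamma)=(1-\chi(\gamma))U_i+\chi(\gamma)(\zeta+\sigma hU_i).$$
If $Y_i(\gamma')\ne0$ and $X_i(\gamma)\ne X_i(\gamma')$, then $Y_i(\gamma)=0$. Thus, by (13), (A.3) holds with $\Lambda_i=Cy\delta^{-1}\mathbb I\{\text{active}\}$.

Given the activity and the selected cube, $X_i(\gamma)$ has density at most $2^d$. Where $\chi=1$, a pair of regressors has density at most $(\sigma hH)^{-d}$. Since $\pi y^s\le C$, (A.2) holds provided that
$$\pi y^2\le C(hH)^d.\tag{15}$$

Suppose that exactly one block is active. Take $\gamma$ at the center of its cube and $x=\zeta-hu_0$. Then $|\sum_iZ_i(x;\gamma)|\ge cmy$. At every point, the centering term is at most $Cn\pi yh^d=o(my)$. So $nh^d\mathcal E_n\ge cmy$.

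For (i), take $y=\Delta$ and $H=1/h$. For (ii), take $H=1$. If $m=n$, then $y=\Delta$ satisfies (15) by (13) and (14). If $m=\underline m<n$, take $y=\min\{\Delta,(h^d/\pi)^{1/2}\}$, which gives
$$my\ge c\min\big\{R_n,\ n^{1/(2\beta+2)}\sqrt{nh^d}\big\}.$$

For the derivatives, note that $Y_i\dot X_i=0$ and $\|\dot Y_i\|\le Cy/\tau$. If $a\ge1-k/s$, then $\pi(y/\tau)^s\le C$ by (13). Condition (15) also holds with $y/\tau$ in place of $y$: use (14) if $m=n$, and $\tau=1$ if $m=\underline m$.

*Case 2: $d=1$ and $\Delta<1$.* Write $\rho=\rho(\Delta)$. Either $m=n$, or $m=m_*$ and $\rho=h$. Put $y=\Delta\rho^{-1-1/s}\le1$, so that $R_n=my\rho$. Let $\bar\rho=\max(\rho,C_2h)\le1$, with a large constant $C_2$. Let $U_i$ be uniform on $[-2,2]$ and $\zeta$ uniform on $[-1,1]$. Define
$$Y_i=y,\qquad X_i(\gamma)=U_i-\chi(\gamma)\Big(1-\frac{\sigma h}{\bar\rho}\Big)(U_i-\zeta)\,\mathbb I\{|U_i-\zeta|\le\bar\rho\}.$$
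Only a fraction of order $\rho$ of the block moves. Assumption (A.3) holds with $\Lambda_i=Cy\rho\,\delta^{-1}\mathbb I\{\text{active},|U_i-\zeta|\le\bar\rho\}$, by (13) and because $\rho(y\rho)^s=\Delta^s$.

Given the activity, the cube and $\zeta$, a regressor has subdensity at most $1/4$ on $\{|U_i-\zeta|>\bar\rho\}$. On the complementary event its subdensity is $\psi(\cdot-\zeta)$, where $\int\psi=\bar\rho/2$ and $\psi\le\bar\rho/(4\sigma h)$. After averaging over $\zeta$, the marginal density is at most one, and a pair of moving regressors has subdensity at most $C\rho^2/h$. The unconditional pair density is thus at most $C(1+\pi\rho^2/h)$. This is bounded, because either $\rho=h$ or (14) holds. Hence (A.2) holds.

If $a\ge1-k/s$, then (13) gives $\|Y_i\dot X_i\|\le Cy\rho/\tau\le C(\pi\rho)^{-1/s}$. This derivative vanishes unless the regressor moves. Its $s$-th moment and weighted marginal density are therefore bounded. Its weighted pair density is at most $C(\pi\rho)^{1-2/s}\rho/h$, which is bounded for the same reason as before.

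Suppose that exactly one block is active. Let $\gamma$ be the center of its cube, let $\gamma_0=0$, and let $x=\zeta-hu_0$. Given these choices, $\sum_i(Z_i(x;\gamma)-Z_i(x;\gamma_0))/y$ is a sum of $\lceil m\rceil$ i.i.d. terms
$$\mathbb I\{|U_i-\zeta|\le\bar\rho\}\Big[K\Big(u_0+\sigma\frac{U_i-\zeta}{\bar\rho}\Big)-K\Big(\frac{U_i-x}h\Big)\Big].$$
Each has mean at least $c\bar\rho-Ch$ in absolute value, and variance at most $C\bar\rho$. The centering terms at $\gamma$ and $\gamma_0$ differ by at most $Cn\pi yh\le Cmyh$. These constants do not depend on $C_2$.

Take $C_2$ large. Since $m\bar\rho\ge R_n\to\infty$, Chebyshev's inequality shows that the two centered sums differ by at least $cmy\bar\rho\ge cR_n$, with conditional probability tending to one. This proves both (i) and (ii) in this case. ■

**Proof of Corollary 3.** Put $t=\sqrt{nh^d}$. By Theorems 1 and 2(ii), it suffices to decide whether $R_n/t$ decays or grows polynomially. For $d\ge2$ this can be read from (2).

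For $d=1$ we compare $\Delta(m)$ with $\Omega^{-1}(t/m)$. The function $\Omega^{-1}(z)$ equals $z$ for $z\ge1$, $z^{1+1/s}$ for $h\le z\le1$, and $zh^{1/s}$ for $z\le h$. Hence $\log\Omega^{-1}(t/m)-\log\Delta(m)$ is concave in $\log m$ for $m\le t/h$, and linear beyond. Its minimum is attained at $\underline m$, $n$ or $t/h$. At these three points the comparison of exponents reads
$$\frac1\kappa<\frac{1-\vartheta}2,\qquad \frac\beta v>\frac{1+\vartheta}2+\frac\vartheta s,\qquad \frac{2-(\beta+1)(1+\vartheta)}{2v}+\frac{1-\vartheta}{2s}<-\vartheta\Big(1+\frac1s\Big).$$
These are (3) and (4). ■

**Proof of (1).** Fix $\gamma$. The functions $\gamma'\mapsto Y_i(\gamma')$ and $\gamma'\mapsto Y_i(\gamma')\min\{1,\|X_i(\gamma')-X_i(\gamma)\|\}$ are Lipschitz, with gradients bounded by $CG_i$ almost everywhere. The first claim follows with $D=\|\cdot\|_\infty$ and $\Lambda_i=C\sup G_i$.

For $s>k$, Morrey's inequality bounds the oscillation of a Lipschitz function $g$ on a cube of side $\tau$ by $C\tau^{1-k/s}\|\nabla g\|_{L^s}$. The second claim follows with $D=\|\cdot\|_\infty^{1-k/s}$ and $\Lambda_i^s=C\int_{\Gamma_n}G_i^s$. ■

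**Proof of Theorem 5.** Assumption (A.3) holds with $V=1$, $v=k$ and $\Lambda_i=\|Y_iW_i\|$. For $\vartheta=1/5$ and $s\to\infty$, the restrictions in (A.1), (3) and (4) become
$$\beta>2,\qquad\beta>3/2,\qquad\beta>3k/5,\qquad\beta>(k+2)/3.$$
Since $(k+2)/3\le\max\{2,3k/5\}$, Corollary 3 applies for large $s$. ■

**Proof of Theorem 6.** Assumption (A.3) holds with $V=1$ and $v=k$. For $\vartheta=d/(d+4)$ and $s\to\infty$, the restrictions in (A.1), (3) and (4) reduce to the stated bound on $\beta$. When $d=1$, this is the calculation in the previous proof. So Corollary 3 applies for large $s$. By Taylor's theorem, the bias is $O(h^2)$ uniformly in $x$ and $\gamma$. ■
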